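# A SHARP DIMENSION LIMIT FOR REGULAR WEIGHTED BOOTSTRAP CALIBRATION OF BALANCED ADJUSTED EMPIRICAL LIKELIHOOD UNDER SCALE MIXTURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* With distant pseudo-observations, the balanced adjusted empirical likelihood statistic for a $p$-dimensional mean is equivalent to Hotelling's $T^2$, and the bootstrap has been suggested for calibrating it. We determine how far a choice of bootstrap weights can take this method when $p\to\infty$ and $\limsup p/n<1$. We allow any nonnegative weights that are independent of the data, have bounded mean square, and are either zero or at least $n^{-2}$. The replicates may be rescaled by a factor of order one. If such a bootstrap is consistent for all normal scale mixtures with scales in an arbitrarily short interval, then $p=o(n^{6/7})$. Explicit two-point weights attain this rate for scale mixtures of i.i.d. components with finite fourth moment and scales bounded away from zero and infinity. When the scale is constant, they are consistent in proportional dimension as well. If $p/n^{4/5}\to\infty$, consistency over the normal mixtures without rescaling forces a golden-ratio limit law for the weights.

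*Key words and phrases:* Empirical likelihood, Hotelling's $T^2$, large dimensional data, lower bound, weighted bootstrap.

## 1. Introduction

The empirical likelihood (EL) of Owen (1988, 1990) gives tests and confidence regions for a mean without a parametric model. Its critical values come either from a limit theorem or from the bootstrap. When the dimension $p$ grows with the sample size $n$, much more is known about the first route than about the second.

For the ordinary log EL ratio, a normal limit was obtained for $p=o(n^{1/3})$ by Hjort, McKeague, and Van Keilegom (2009), and for roughly $p=o(n^{1/2})$ by Chen, Peng, and Qin (2009). Shen and Xu (2026) reached $p=o\{(n/\log n)^{2/3}\}$ under sub-Gaussian tails.

Chen, Pan, Yang, and Zhou (2015) treated $p/n\to c\in(0,1)$ through the balanced adjusted empirical likelihood (BAEL) of Emerson and Owen (2009), which adds two pseudo-observations at a distance $s$. For linear transforms of i.i.d. components and $s/n^{3/2}\to\infty$, they reduced it to Hotelling's $T^2$, whose limit law is due to Pan and Zhou (2011). They recommended an $F$ calibration, and mentioned the bootstrap as an acceptable but expensive alternative. Li, Pan, and Zhou (2026) have since lowered the moment condition for the $F$ approximation to the sharp tail exponent $5/2$.

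There are reasons to doubt the bootstrap here. El Karoui (2010) showed that it is inconsistent in proportional dimension for quadratic forms in the inverse sample covariance matrix. El Karoui and Purdom (2018) found similar failures in regression. They corrected the bootstrap variance by tuning the weight distribution to $p/n$, and noted that such corrections depend on the design. These results concern particular weights or particular designs. They leave open the largest dimension in which *some* choice of weights works for a whole family of populations.

In this paper, we answer that question for scale mixtures and regular weighting schemes. These are, in essence, the schemes whose weights are independent of the data and have bounded mean square. The answer is
$$p=o(n^{6/7}).\tag{1.1}$$
The lower bound permits any dependence of the weights on $n$ and $p$, and uses only normal mixtures with almost constant scale. It is matched by explicit weights with two values. The same weights give a valid bootstrap in the model of Chen et al. (2015) for every $c\in(0,1)$.

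A second finding is that the best weights are asymptotically unique. When $p/n^{4/5}\to\infty$ and the replicates are not rescaled, the weights must concentrate on $(3\pm\sqrt5)/2$. After centering, this is the two-point law used by Mammen (1993) for the wild bootstrap. There it is one of many laws with the required first three moments. Here no other limit is possible.

Section 2 states the theorems, and Section 3 gives a numerical illustration. All proofs are in the Appendix.

## 2. Weighted Bootstrap for the Balanced Adjusted Empirical Likelihood

The following conditions are assumed throughout.

1. The observations are
$$\mathbf x_i=\mu+\sqrt{r_i}\,\Gamma\mathbf z_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $\Gamma$ is an invertible $p\times p$ matrix. The components of the $\mathbf z_i$ are i.i.d., from a fixed law with mean 0, variance 1 and finite fourth moment.
2. The $r_i$ are i.i.d. and independent of the $\mathbf z_i$. Their law $H$ is fixed, has mean 1, and has compact support in $(0,\infty)$.
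3. $p\to\infty$, $\limsup p/n<1$, and $n^{3/2}/s\to0$.

The case $H=\delta_1$ is the model of Chen et al. (2015). From now on, $c$ stands for $p/n$.

For weights $w=(w_1,\dots,w_n)'$ with $w_i\ge0$ and $\sum w_i=n$, let
$$\bar{\mathbf x}_w=\frac1n\sum w_i\mathbf x_i,\qquad \mathbf S_w=\frac1n\sum w_i(\mathbf x_i-\bar{\mathbf x}_w)(\mathbf x_i-\bar{\mathbf x}_w)'.$$
For a hypothesized mean $\mu_0$, put $\mathbf d=\bar{\mathbf x}_w-\mu_0$ and $\rho^2=(1-1/n)\mathbf d'\mathbf S_w^{-1}\mathbf d$. The pseudo-observations are $\mathbf x_{n+1}=\mu_0-s\mathbf d/\rho$ and $\mathbf x_{n+2}=2\bar{\mathbf x}_w-\mathbf x_{n+1}$, each with weight 1. Define
$$W_w(\mu_0)=2\sup_\lambda\sum_{i\le n+2:\,w_i>0}w_i\log\{1+\lambda'(\mathbf x_i-\mu_0)\}.\tag{2.2}$$
For $w=\mathbf 1$ this is the dual form of the log BAEL statistic. For integer weights it is that statistic computed from the resample in which $\mathbf x_i$ occurs $w_i$ times. The scaled statistic and its bootstrap replicate are
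$$V=\frac{2ns^2W_{\mathbf 1}(\mu)}{(n+2)^2},\qquad V_w=\frac{2ns^2W_w(\bar{\mathbf x})}{(n+2)^2}.$$
Their Hotelling counterparts are
$$T=n(\bar{\mathbf x}-\mu)'\mathbf S_{\mathbf 1}^{-1}(\bar{\mathbf x}-\mu),\qquad T_w=n(\bar{\mathbf x}_w-\bar{\mathbf x})'\mathbf S_w^{-1}(\bar{\mathbf x}_w-\bar{\mathbf x}).$$
A statistic is set to $\infty$ if its covariance matrix is singular, and otherwise to 0 if $\mathbf d=0$.

A *regular scheme* consists of random weights $w$, independent of the data, and constants $a_n$ bounded away from 0 and $\infty$. We require that, for some constant $L$,
$$P\Big(\sum w_i^2\le Ln,\ \text{and every nonzero }w_i\text{ is at least }n^{-2}\Big)\to1.\tag{2.3}$$
The law of $w$ may depend on $n$ and $p$ and need not be exchangeable. Examples are the bootstrap of Efron (1979), the Bayesian bootstrap, half-sampling, and the $m$-out-of-$n$ bootstrap with $m\asymp n$. The scheme is *consistent* for a given population if
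$$\sup_x\big|P(a_nV_w\le x\mid\mathbf x_1,\dots,\mathbf x_n)-P(V\le x)\big|\xrightarrow{i.p.}0.\tag{2.4}$$
All results below also hold with $T,T_w$ in place of $V,V_w$.

### 2.1. A lower bound for all regular schemes

For $0<\eta\le1/2$, let $\mathcal N_\eta$ be the family of populations (2.1) with normal components and $H$ supported in $[1-\eta,1+\eta]$.

**Theorem 1.** *Suppose Conditions 1–3 hold and fix $\eta\in(0,1/2]$. If a regular scheme is consistent for every population in $\mathcal N_\eta$, then $p=o(n^{6/7})$.*

**Remark 1.** Consistency is required only for each fixed population, not uniformly. By Lemma A.7, the normal-theory $F$ calibration is valid for every population (2.1) whenever $p=o(n)$. For $n^{6/7}\le p=o(n)$, it therefore works throughout $\mathcal N_\eta$, while no regular scheme does.

**Remark 2.** The theorem does not cover data-dependent weights. Regularity also excludes two degenerate devices. One puts a large mass on a single observation, which can make the replicate almost independent of the data. The other lets the weights tend to 1 and $a_n\to\infty$, so that the covariance matrix is effectively not recomputed.

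### 2.2. Calibration by two-point weights

Let
$$v_\pm=\frac{3-2c\pm\sqrt{5-4c}}2,\qquad \pi=\frac{1-v_-}{v_+-v_-}.\tag{2.5}$$
Draw $\xi\sim N(0,1)$, and let $N$ be the integer in $[0,n]$ nearest to
$$n\pi+\frac{\sqrt{2n\pi(1-\pi)}}{1+c}\,\xi .$$
Set $v_i=v_+$ on a uniformly chosen set of $N$ indices, and $v_i=v_-$ elsewhere. The *two-point scheme* uses $w_i=v_i/\bar v$ and $a_n=1$. It is regular.

**Theorem 2.** *Under Conditions 1–3, the two-point scheme is consistent if either*

(i) $p=o(n^{6/7})$, *or*

(ii) $H=\delta_1$.

Thus (1.1) is necessary and sufficient for the existence of a regular scheme that is consistent for all populations (2.1). Part (ii) shows that some variation in scale is essential to Theorem 1.

### 2.3. Uniqueness of the weights

**Theorem 3.** *Suppose Conditions 1–3 hold, $p/n^{4/5}\to\infty$, and a regular scheme with $a_n\to a$ is consistent for every population in $\mathcal N_\eta$. Then the empirical distribution of its weights converges weakly, in probability, to the mean-one law on the two roots of*
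$$x^2-(2+1/a)x+1=0.$$
*For $a=1$, this law puts masses $(5\mp\sqrt5)/10$ at $(3\pm\sqrt5)/2$.*

**Corollary 1.** *Under Conditions 1–3, if $p/n^{4/5}\to\infty$, no regular scheme with integer weights is consistent throughout $\mathcal N_\eta$.*

The corollary covers every regular way of drawing a resample of size $n$, with any dependence between the draws.

## 3. Numerical Illustration

The center of the bootstrap distribution has an explicit form. For a weight distribution $\nu$ with mean 1, define
$$u(\gamma)=\int\frac{d\nu(w)}{1+\gamma w},\qquad \alpha(\gamma)=\int\frac{w\,d\nu(w)}{1+\gamma w}=\frac{1-u(\gamma)}\gamma,\qquad \beta(\gamma)=\gamma u(\gamma).$$
With $r\sim H$, let $g$ solve $Eu(gr)=1-c$, and put
$$\alpha_H=E\alpha(gr),\qquad\beta_H=E\beta(gr),\qquad \Phi_H=\beta_H+\frac{(1-c)^2}{\alpha_H}.\tag{3.1}$$
By Lemmas A.4 and A.7, for normal components and $c<\nu(0,\infty)$, $T_w/n$ is centered at $\Phi_H-1$, whereas $T/n$ is centered at $c/(1-c)$. Fixed-point equations of this kind also underlie the first-order analysis of El Karoui (2010). The numbers below are evaluations of formulas, not simulations.

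Take normal data with $H=\delta_1$, so that $\Phi_H=g(1-c)/c$. For Efron's bootstrap, $\nu$ is asymptotically Poisson(1). At $c=0.4$ we find $g\approx1.25$, so the bootstrap is centered at $0.87$ instead of $0.67$. For $n=400$ this gap is about two asymptotic standard deviations. At $c=0.8$ the resampled covariance matrix is singular with probability tending to one. These are the two ratios simulated by Chen et al. (2015). Table 1 gives weights that are valid in both settings.

Table 1. Parameters of the two-point scheme.

| $c$ | $v_-$ | $v_+$ | $\pi$ |
|---|---|---|---|
| 0 | 0.382 | 2.618 | 0.276 |
| 0.4 | 0.178 | 2.022 | 0.446 |
| 0.8 | 0.029 | 1.371 | 0.724 |

Formula (3.1) also explains the exponent. The true center does not depend on $H$. Two-point weights cancel the linear part of the dependence of $\Phi_H$ on $H$, but the curvature of $1/\alpha_H$ leaves a term of order $c^4$. The resulting bias $nc^4$ reaches the standard deviation, of order $\sqrt p$, at $p\asymp n^{6/7}$.

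## Appendix

By affine invariance we take $\mu=0$ and $\Gamma=I$. Let $X$ be the $n\times p$ data matrix. The letters $C$ and $\delta$ denote positive constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. We often use $\operatorname{Var}(\mathbf z'B\mathbf z)\le C\operatorname{tr}BB'$.

**Lemma A.1** (Tikhomirov (2016)). *Let $Z$ be an $m\times p$ matrix with i.i.d. entries from a fixed nondegenerate law, where $m\ge(1+\kappa)p$ and $\kappa>0$. For some $\delta>0$ depending only on the law and $\kappa$, and all large $m$, we have $P\{\lambda_{\min}(Z'Z)\le\delta m\}\le e^{-\delta m}$.*

**Lemma A.2** (de Jong (1987)). *Let $B_n$ be symmetric with zero diagonal and $\|B_n\|^2/\operatorname{tr}B_n^2\to0$. If $\sigma$ is a vector of independent uniform signs, then $\sigma'B_n\sigma/(2\operatorname{tr}B_n^2)^{1/2}\xrightarrow{d}N(0,1)$.*

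The next lemma is a deterministic, weighted form of the equivalence found by Chen et al. (2015). It lets us replace $V,V_w$ by $T,T_w$ in all later arguments.

**Lemma A.3.** *Fix $M$. For large $n$, all data, and all weights whose nonzero entries are at least $n^{-2}$,*
$$|\min(V_w,Mn)-\min(T_w,Mn)|\le M+1.$$
*The same bound holds for $V$ and $T$.*

**Proof.** Put $y=\lambda'\mathbf d$ and $t=y(s+\rho)/\{\rho(1+y)\}$. The pseudo-observations contribute the factors $(1+y)(1\mp t)$, so $1+y>0$ and $|t|<1$. The sum in (2.2) equals
$$-(n+2)\log\Big(1-\frac{\rho t}{s+\rho}\Big)+\log(1-t^2)+\sum_{i\le n}w_i\log\Big\{1+\frac{\lambda'(\mathbf x_i-\bar{\mathbf x}_w)}{1+y}\Big\}.$$
The last sum is nonpositive by Jensen's inequality, and the rest is at most $(n+2)\rho|t|/s-t^2$. Hence the scaled statistic is at most $n\rho^2$.

Conversely, let $\rho_0=\min(\rho,\sqrt M)$ and $t=(n+2)\rho_0/\{2(s+\rho_0)\}$, and take $\lambda$ proportional to $\mathbf S_w^{-1}\mathbf d$. The fractions in the last sum are then $t\zeta_i/(s+\rho)$, where $\sum w_i\zeta_i=0$ and $\sum w_i\zeta_i^2=n-1$. Since $|\zeta_i|\le n^{3/2}$ when $w_i>0$, that sum is at least $-nt^2/s^2$. The scaled statistic is therefore at least
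$$n\rho_0^2(1+\rho_0/s)^{-2}(1-t^2-n/s^2)=n\rho_0^2-o(1).$$
Finally, $n\rho^2$ is $(1-1/n)$ times the corresponding Hotelling statistic. ∎

For any nonnegative weights with sum of order $n$, define
$$G=\Big(\sum w_i\mathbf x_i\mathbf x_i'+n^{-6}\sum w_i\,I\Big)^{-1},\qquad K=XGX'.$$
Let $G_i$ and $G_{ij}$ be the same inverse with the indicated observations left out of the first sum, and put $q_i=\mathbf x_i'G_i\mathbf x_i$. Then $K_{ii}=q_i/(1+w_iq_i)$.

Let $\mathcal W(L,\kappa)$ be the set of weights such that $\sum w_i=n$, $\sum w_i^2\le Ln$, and at least $p+\kappa n$ entries are at least $\kappa$. On this set, Lemma A.1 gives
$$E\|G_{ij}\|^k\le C_kn^{-k}\quad\text{for every }k,\tag{A.1}$$
and $G\le G_i\le G_{ij}$. The small ridge serves only to secure (A.1). Removing it changes $K$ by $O_p(n^{-5})$ in norm, and we omit this error from exact identities.

Centering at $\bar{\mathbf x}_w$ shows that, when $\mathbf S_w$ is invertible,
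$$n+T_w=\sup_{t,\mathbf b}\sum_i\{2(t+\mathbf x_i'\mathbf b)-w_i(t+\mathbf x_i'\mathbf b)^2\}=\sup_t(A_0+2tA_1-t^2A_2)=A_0+\frac{A_1^2}{A_2},\tag{A.2}$$
where
$$A_0=\mathbf 1'K\mathbf 1,\qquad A_1=n-\mathbf 1'Kw,\qquad A_2=\sum w_i-w'Kw .$$
The matrix $\mathbf S_w$ is invertible when $\sum w_i\mathbf x_i\mathbf x_i'$ is invertible and $A_2>0$. Unless stated otherwise, $\nu$ in (3.1) is now the empirical distribution of $w$.

**Lemma A.4.** *Uniformly over fixed $w\in\mathcal W(L,\kappa)$, we have $g\asymp c$, $\alpha_H\asymp1$, and*
$$K_{ii}=\frac{gr_i}{1+gr_iw_i}+\epsilon_i,\qquad |E\epsilon_i|\le\frac Cn,\qquad E\epsilon_i^2+EK_{ij}^2\le\frac{Cp}{n^2}\quad(i\ne j).\tag{A.3}$$
*If the components are normal, then*
$$T_w=n(\Phi_H-1)+U+R+O_p(1).\tag{A.4}$$
*Here $|ER|\le C$ and $ER^2\le Cp$, while $U$ is a sum of independent centered variables bounded by $C/c$, with $EU^2\le Cn$.*

**Proof.** Let $H$ be supported in $[r_-,r_+]$. Then
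$$(c+\kappa)\frac{\gamma\kappa r_-}{1+\gamma\kappa r_-}\le1-Eu(\gamma r)\le\gamma .$$
So $g$ exists, $c\le g\le Cc$, and $c/(gr_+)\le\alpha_H\le1$.

Put $g_*=E\operatorname{tr}G$. Jensen's inequality and (A.1) give $g_*\asymp c$. We have
$$0\le\operatorname{tr}G_i-\operatorname{tr}G\le\|G_i\|\frac{w_iq_i}{1+w_iq_i},$$
so the Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}G)\le\sum w_iE(\|G_i\|^2q_i)\le Cp/n^2$. Consequently $q_i=g_*r_i(1+\zeta_i)$, where $\zeta_i$ is independent of $r_i$ and $|E\zeta_i|+E\zeta_i^2\le C/p$.

For $\psi(q)=q/(1+w_iq)$ and $\zeta\ge-1$, direct calculation gives
$$|\psi(q+q\zeta)-\psi(q)|\le q|\zeta|,\qquad|\psi(q+q\zeta)-\psi(q)-q\psi'(q)\zeta|\le q\zeta^2 .$$
This proves the assertions about $\epsilon_i$ with $g_*$ in place of $g$.

Since $\sum w_iEK_{ii}=p-n^{-5}g_*$, it follows that $Eu(g_*r)=1-c+O(1/n)$. At least $\kappa n/2$ weights lie in $[\kappa,2/\kappa]$, so the derivative of $\gamma\mapsto Eu(\gamma r)$ is bounded away from zero on bounded sets. Hence $g-g_*=O(1/n)$, and we may replace $g_*$ by $g$.

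The rank-two inversion formula gives $|K_{ij}|\le|\mathbf x_i'G_{ij}\mathbf x_j|$. This completes (A.3).

Let $Q_0,Q_1,Q_2$ be the off-diagonal parts of $\mathbf 1'K\mathbf 1$, $\mathbf 1'Kw$ and $w'Kw$. Summing (A.3) gives
$$A_0=n\beta_H+U_0+R_0+Q_0,\quad A_1=n(1-c)+R_1-Q_1,\quad A_2=n\alpha_H+U_2+R_2-Q_2.\tag{A.5}$$
Here $|ER_m|\le C$ and $ER_m^2\le Cp$. The terms $U_0$ and $U_2$ are the centered sums of $gr_i/(1+gr_iw_i)$ and $w_i/(1+gr_iw_i)$. Their summands are bounded by $C/c$ and their variances by $Cn$.

For normal components, changing the signs of the rows of $X$ preserves its law. Thus $EQ_m=0$ and, by (A.3), $EQ_m^2\le Cp$. A Taylor expansion of (A.2) now gives (A.4). ∎

The lower bound rests on properties of $\Phi_H$. Write $h(w)=1/(1+\gamma w)$, $\ell=1-u$, and
$$\mathcal I_m(\gamma)=\iint(w-\tilde w)^2h(w)^mh(\tilde w)^m\,d\nu(w)\,d\nu(\tilde w).$$
We have $\beta'=\int h^2d\nu$ and $0<\ell'=\int wh^2d\nu\le1$. Differentiate once more and use $h^2=h^3(1+\gamma w)$. Regarding $\beta$ as a function of $\ell$, we get
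$$\frac{d^2\beta}{d\ell^2}=\frac{\mathcal I_3}{(\ell')^3}\ge\mathcal I_3.\tag{A.6}$$
Also $u-\alpha=\gamma\mathcal I_1/2$. For $H=\delta_1$, this yields
$$\Phi_H=\frac{u(g)}{\alpha(g)}=1+\frac{g\,\mathcal I_1(g)}{2\alpha(g)}.\tag{A.7}$$

We use the four mixing laws
$$H_0=\delta_1,\quad H_1=\tfrac12\delta_{1-\eta}+\tfrac12\delta_{1+\eta},\quad H_2=\tfrac13\delta_{1-\eta}+\tfrac23\delta_{1+\eta/2},\quad H_3=\tfrac12(H_0+H_1).$$
Write $E_j,g_j,\alpha_j,\beta_j,\Phi_j$ for the quantities belonging to $H_j$, and put $\Delta=\max_j|\Phi_j-\Phi_0|$.

**Lemma A.5.** *Let $\nu$ be a finitely supported law on $[0,\infty)$ with mean 1 and second moment at most $L$. Suppose $\Phi_0-1\ge\tau c$ for some $\tau>0$, and $\Delta\le c^3$. If $c$ is small enough, then*
$$\Phi_0+\Phi_1-2\Phi_3\ge\delta c^4-Cc\Delta.\tag{A.8}$$
*Moreover, there are $k_1=O(1)$ and $k_2=1+O(c)$ such that*
$$\int\frac{(1-k_1w+k_2w^2)^2}{(1+cw)^4}\,d\nu(w)\le C\Big(c+\frac\Delta{c^3}\Big).\tag{A.9}$$
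*All constants depend only on $L$, $\tau$ and $\eta$.*

**Proof.** *Step 1.* We first determine the differences $d_j=\alpha_j-\alpha_0$. From $\gamma-L\gamma^2\le\ell(\gamma)\le\gamma$ we get
$$g_j=c+O(c^2),\qquad\alpha_j=1+O(c),\qquad\beta_j=c+O(c^2).$$
All arguments $g_jr$ therefore lie in $I=[g_0/4,2g_0]$. By (3.1) and $\Delta\le c^3$,
$$d_j=\beta_j-\beta_0+O(c^3)=O(c^2).$$

By (A.7), $\mathcal I_1(g_0)\ge\delta$. Hölder's inequality gives $\mathcal I_3\ge\mathcal I_1^3/(2L)^2$. For each $w$, the value $h(w)$ varies by a factor of at most 8 over $I$, so $\mathcal I_3\ge\delta$ throughout $I$. Under $H_1$, the variable $\ell(g_1r)$ has mean $c$ and variance of exact order $c^2$. Hence (A.6) gives $\beta_1-\beta_0\ge\delta c^2$.

Next, $\beta_j-c=E_j(\beta-\ell)(g_jr)$, and $(\beta-\ell)'=O(c)$ on $I$. Replacing $g_j$ by $g_0$ here costs $O(c^3)$, so $2\beta_3=\beta_0+\beta_1+O(c^3)$. We conclude that
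$$d_1\ge\delta c^2,\qquad d_3=d_1/2+O(c^3).\tag{A.10}$$

*Step 2.* We now isolate the linear part of $\Phi_j-\Phi_0$. Put $k_2=(1-c)^2/\alpha_0^2$ and
$$\Lambda=\beta-k_2\alpha+k_1u-k_0,$$
where $k_0,k_1$ are chosen so that $\Lambda(g_0)=\Lambda\{g_0(1-\eta)\}=0$. On $I$ we have $|\beta'|\le1$, $|\alpha'|\le L$ and $u'=-1+O(c)$, so $k_1=O(1)$. Because $E_ju(g_jr)$ does not depend on $j$, we have the exact identity
$$\Phi_j-\Phi_0=E_j\Lambda(g_jr)+k_2d_j^2/\alpha_j.\tag{A.11}$$

Let $\chi(\gamma)=\gamma^2+k_1\gamma+k_2$ and $f=\chi\Lambda$. Then $\gamma\Lambda=\chi u-k_2-k_0\gamma$. For $w>0$, partial fractions give
$$\frac{\chi(\gamma)^2}{\gamma(1+\gamma w)}=\text{a quadratic in }\gamma+\frac{k_2^2}\gamma-\frac{w\,\chi(-1/w)^2}{1+\gamma w}.$$
The term $k_2^2/\gamma$ cancels in $f$. Differentiating three times, and checking $w=0$ directly, gives
$$f'''(\gamma)=6\int\frac{(1-k_1w+k_2w^2)^2}{(1+\gamma w)^4}\,d\nu(w).\tag{A.12}$$
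Thus $f'''$ is nonnegative, and it varies by a factor of at most $8^4$ over $I$.

*Step 3.* Let $\varepsilon$ be the maximum of $|\Lambda(g_0r)|$ over $r\in\{1-\eta,1,1+\eta/2,1+\eta\}$. The third divided difference of $f$ at these four points is $O(\varepsilon/c^3)$, and it equals $f'''/6$ somewhere in $I$. By Step 2,
$$\sup_If'''\le C\varepsilon/c^3.$$
The lower-order divided differences and the mean value theorem then give $\sup_I|f^{(m)}|\le C\varepsilon/c^m$ for $m=2,1,0$. Since $\chi=1+O(c)$ and $\chi'=O(1)$, we get $|\Lambda'|\le C\varepsilon/c$ on $I$. So (A.11) becomes
$$\Phi_j-\Phi_0=E_j\Lambda(g_0r)+d_j^2+O(c\varepsilon+c^5).\tag{A.13}$$

Taking $j=1,2$ gives $\varepsilon\le C(\Delta+c^4+c\varepsilon)$, and hence $\varepsilon\le C(\Delta+c^4)$. Evaluating (A.12) at $\gamma=c$ proves (A.9).

In $\Phi_0+\Phi_1-2\Phi_3$, the terms $E_j\Lambda(g_0r)$ of (A.13) cancel. By (A.10), what remains is $d_1^2/2+O(c\Delta+c^5)$. This proves (A.8). ∎

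The next lemma uses Lindeberg's replacement method to dispense with symmetry of the components.

**Lemma A.6.** *Fix $L$ and $k$. For $m\le k$, let $K^{(m)}$ be formed from fixed weights in $[1/L,L]$, and let $t_m$ and $e^{(m)}_i$ be fixed numbers in $[-L,L]$. For $\sigma\in\{-1,1\}^n$, put*
$$Q(\sigma)=p^{-1/2}\sum_mt_m\sum_{i\ne j}\sigma_i\sigma_je_i^{(m)}e_j^{(m)}K_{ij}^{(m)}.$$
*Then $\max_\sigma|Ee^{\mathrm iQ(\sigma)}-Ee^{\mathrm iQ(\mathbf 1)}|\to0$, uniformly in these choices.*

**Proof.** It suffices to show that changing one sign $\sigma_i$ alters the expectation by $o(1/n)$. We may assume that $c$ converges, and we absorb the other signs into the $e_j$. The bound (A.1) holds for these weights.

For one of the $k$ forms, put
$$\mathbf b=G_i\sum_{j\ne i}e_j\mathbf x_j,\qquad B=G_i\Big(\sum_{j\ne i}e_j^2\mathbf x_j\mathbf x_j'\Big)G_i\le CG_i.$$
By the rank-one inversion formula, the form is a quantity independent of $\mathbf x_i$, plus $\sigma_iy_1+y_2$, where
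$$y_1=\frac{2e_i\mathbf x_i'\mathbf b}{1+w_iq_i},\qquad y_2=-\frac{w_i\{(\mathbf x_i'\mathbf b)^2-\mathbf x_i'B\mathbf x_i\}}{1+w_iq_i}.$$
Note that $|y_2|\le C\{(\mathbf x_i'\mathbf b)^2+\min(1,q_i)\}$. Let $Y_1,Y_2$ be the corresponding linear combinations over $m$, and let $E_{(i)}$ integrate over $\mathbf x_i$. The change in expectation is at most
$$2E\big|E_{(i)}\{e^{\mathrm iY_2/\sqrt p}\sin(Y_1/\sqrt p)\}\big|.\tag{A.14}$$

*Case 1: $c\to0$.* Since $E\|\sum e_j\mathbf x_j\|^4\le C(np)^2$, (A.1) gives $E\|\mathbf b\|^3\le Cc^{3/2}$. Thus $\|Y_1\|_3\le C\sqrt c$ and $\|Y_2\|_{3/2}\le Cc$. Comparing $q_i$ with $r_i\operatorname{tr}G_i$ gives $|E_{(i)}y_1|\le C\|\mathbf b\|(\operatorname{tr}G_i^2)^{1/2}$. Hence (A.14) is at most
$$C\{p^{-1/2}E|E_{(i)}Y_1|+p^{-1}E|Y_1Y_2|+p^{-3/2}E|Y_1|^3\}\le C\sqrt c/n.$$

*Case 2: $c$ has a positive limit.* Now $\|\mathbf b\|^2\le Cn\|G_i\|$ has bounded moments of all orders. Using $|e^{\mathrm iy}-1-\mathrm iy|\le2|y|^{3/2}$, we bound (A.14) by
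$$C\{n^{-1/2}E|E_{(i)}Y_1|+n^{-1}E|E_{(i)}Y_1Y_2|+n^{-5/4}\}.$$

Expand $(1+w_iq_i)^{-1}$ to first order about $q_i=r_i\operatorname{tr}G_i$. The remainder is at most $C|q_i-r_i\operatorname{tr}G_i|^{3/2}$. Hölder's inequality with exponents $4$ and $4/3$ gives
$$E|E_{(i)}y_1|\le CE\Big|\sum_lb_l(G_i)_{ll}\Big|+O(n^{-3/4}).$$

In $E_{(i)}Y_1Y_2$, replace each $q_i$ and $\mathbf x_i'B\mathbf x_i$ by its mean over $\mathbf z_i$. The factors $(1+w_iq_i)^{-1}$ are bounded and change by $O(n^{-1/4})$ in $L^4$, so the total cost is $o(1)$. What remains are bounded multiples of sums $\sum_lb_l^{(m)}(b_l^{(m')})^2$. It is therefore enough to prove
$$E\sum_l|b_l|^3=O(n^{-1/2}),\qquad E\Big|\sum_lb_l(G_i)_{ll}\Big|=O(n^{-1}).\tag{A.15}$$

For the first bound, eliminate all columns except the $l$th, with row $i$ deleted throughout. Then $b_l$ is $(G_i)_{ll}$ times the inner product of column $l$ with a residual vector of norm $O(\sqrt n)$. This vector depends only on the scales and the other columns. Hence $E|b_l|^3\le Cn^{-3/2}$.

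For the second bound, Efron–Stein gives
$$\operatorname{Var}\{(G_i)_{ll}\}\le C\sum_{j\ne i}E(G_{ij}\mathbf x_j)_l^4\le Cn^{-3}.$$
The mean of $(G_i)_{ll}$ is $O(1/n)$ and does not depend on $l$. So it suffices to show $\|\theta'\mathbf b\|_2\le Cn^{-1/2}$ for $\theta=\mathbf 1/\sqrt p$. The comparison used in Case 1 gives
$$E\theta'\mathbf b=\sum_{j\ne i}e_jE\frac{\theta'G_{ij}\mathbf x_j}{1+w_j\mathbf x_j'G_{ij}\mathbf x_j}=O(n^{-1/2}).$$
If $\mathbf b_{(j)}$ is formed without row $j$ as well, then
$$\mathbf b-\mathbf b_{(j)}=\frac{G_{ij}\mathbf x_j(e_j-w_j\mathbf x_j'\mathbf b_{(j)})}{1+w_j\mathbf x_j'G_{ij}\mathbf x_j}.$$
Thus $\|\theta'(\mathbf b-\mathbf b_{(j)})\|_2\le C/n$, and Efron–Stein gives $\operatorname{Var}(\theta'\mathbf b)\le C/n$. This proves (A.15). ∎

**Lemma A.7.** *We have $T=np/(n-p)+O_p(\sqrt p)$. If $c\to0$ or $H=\delta_1$, then*
$$\frac{T-np/(n-p)}{\sqrt{2p(1-c)^{-3}}}\xrightarrow{d}N(0,1).\tag{A.16}$$

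For $H=\delta_1$ in proportional dimension, this is the theorem of Pan and Zhou (2011).

**Proof.** With $w=\mathbf 1$, the matrix $K$ is a projection of rank $p$, and $T=nA_0/(n-A_0)$ with $A_0=p+Q_0$. By Lemma A.6 we may insert independent uniform signs in $Q_0$. Given the data, its variance is then $2(p-\sum K_{ii}^2)\le2p$. By (A.3), $\sum K_{ii}^2=O_p(cp)$ in general, and it equals $cp+o_p(p)$ if $H=\delta_1$. Apply Lemma A.2 and the delta method. ∎

**Proof of Theorem 1.** Suppose the conclusion fails. Pass to a subsequence on which $p\ge\delta n^{6/7}$, $a_n\to a$, and $c$ converges. Taking expectations in (2.4) shows that the unconditional laws of $a_nV_w$ and $V$ are close in Kolmogorov distance. Steps 1 and 2 treat $c\to0$. Steps 3 and 4 treat a positive limit.

**Step 1.** We show that consistency controls the $\Phi_j$. This step uses only $c\to0$ and $p\ge n^{2/3}$.

By the Paley–Zygmund inequality, $\sum w_i^2\le Ln$ implies that at least $n/(4L)$ weights are at least $1/2$. Such weights lie in $\mathcal W(L,1/(8L))$ for large $n$.

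Using the same $w$ and four independent samples, let
$$Z_j=\{a_nT_w-np/(n-p)\}/\sqrt p$$
be computed under $H_j$, $j=0,\dots,3$. By (A.16), each $Z_j$ converges in law to $N(0,2)$. Let $\mathcal E_M$ be the set of $w$ such that $\sum w_i^2\le Ln$ and $P(|Z_j|\le M\mid w)\ge3/4$ for every $j$. Markov's inequality gives
$$\lim_{M\to\infty}\liminf_nP(w\in\mathcal E_M)=1.\tag{A.17}$$

Fix $w\in\mathcal E_M$. By (A.4), $U$ falls in some interval of length $C_M\sqrt p$ with probability at least $1/2$. Its summands are bounded by $C/c\le C\sqrt p$. The Berry–Esseen inequality therefore forces $\operatorname{Var}U\le C_Mp$. Returning to (A.4), we obtain
$$|a_nn(\Phi_j-1)-np/(n-p)|\le C_M\sqrt p,\qquad j=0,\dots,3.\tag{A.18}$$

**Step 2.** On $\mathcal E_M$, (A.18) gives $\Delta\le C_M\sqrt p/n=o(c^3)$, and $\Phi_0-1\ge c/(2a)$ for large $n$. Also, $nc^4/\sqrt p=p^{7/2}/n^3$ is bounded below. By (A.8) there is $\delta_0>0$, *independent of $M$*, such that for large $n$
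$$\delta_0\le y(w):=a_nn(\Phi_0+\Phi_1-2\Phi_3)/\sqrt p\le C_M,\qquad w\in\mathcal E_M.$$

Put $Z=Z_0+Z_1-2Z_3$. On $\mathcal E_M$, (A.4) gives $Z=y(w)+\zeta+o_p(1)$, with $E(\zeta\mid w)=o(1)$ and $E(\zeta^2\mid w)\le C_M$ uniformly.

Let $(Z_\infty,J)$ be a subsequential limit in law of $(Z,1\{w\in\mathcal E_M\})$. Uniform integrability of $y(w)+\zeta$ on $\mathcal E_M$ gives $E(Z_\infty J)\ge\delta_0EJ$. On the other hand, $Z_\infty$ is a combination, with coefficients $1,1,-2$, of three $N(0,2)$ variables. So $EZ_\infty=0$ and $EZ_\infty^2\le32$, and hence
$$\delta_0EJ\le-E\{Z_\infty(1-J)\}\le\sqrt{32(1-EJ)}.$$
For large $M$ this contradicts (A.17).

**Step 3.** Now let $c\to c_*\in(0,1)$. By Lemma A.7 and consistency, $T_w/n\to t_*:=c_*/\{a(1-c_*)\}$ in probability for each population in $\mathcal N_\eta$.

Choose a countable, weakly dense set of admissible laws $H$ that contains $\delta_1$. A diagonal argument gives *nonrandom* weights with $\sum w_i^2\le Ln$ for which this convergence holds for each chosen $H$. Along a further subsequence, their empirical distributions converge to a law $\nu_*$ with mean 1. We claim that $\nu_*(0,\infty)>c_*$.

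Take $H=\delta_1$. For fixed $\theta>0$, let $G_\theta=(\sum w_i\mathbf x_i\mathbf x_i'+\theta nI)^{-1}$. The supremum in (A.2) and sign symmetry give
$$n+T_w\ge\mathbf 1'XG_\theta X'\mathbf 1=\operatorname{tr}(G_\theta X'X)+O_p(\sqrt n).$$
By Lemma A.1, $\operatorname{tr}G_\theta\le C_0$ with probability tending to one, where $C_0$ does not depend on $\theta$. Since $\operatorname{tr}G_\theta\le1/\theta$, we also have $\limsup E\operatorname{tr}G_\theta\le C_0$. Deleting one row changes this trace by at most $1/(\theta n)$.

With $q_i$ formed from $G_\theta$,
$$p=\theta n\operatorname{tr}G_\theta+\sum_i\frac{w_iq_i}{1+w_iq_i}.$$
Take expectations, apply Jensen's inequality, and let $n\to\infty$ and then $\theta\to0$. This proves the claim:
$$c_*\le\int\frac{C_0w}{1+C_0w}\,d\nu_*(w)<\nu_*(0,\infty).$$

**Step 4.** By Step 3, the weights lie in some $\mathcal W(L,\kappa)$ for large $n$. Lemma A.4 and continuity show that $\Phi_H=1+t_*$ for every admissible $H$, where (3.1) is now formed from $\nu_*$ and $c_*$. Since $t_*>0$, (A.7) shows that $\nu_*$ is not a point mass.

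Let $u(g_0)=1-c_*$. Consider the convex set $\mathcal P$ of laws $\Pi$ on a short interval around $g_0$ that satisfy $\int u\,d\Pi=1-c_*$. Dividing by its mean shows that each $\Pi$ is the law of $gr$ for an admissible $H$. Thus
$$\int\beta\,d\Pi+\frac{(1-c_*)^2}{\int\alpha\,d\Pi}$$
is constant on $\mathcal P$. Strict convexity of $1/x$ forces $\int\alpha\,d\Pi$ to be constant, and then $\int\beta\,d\Pi$ is constant too.

However, (A.6) shows that $\beta$ is a strictly convex function of $u$. So $\int\beta\,d\Pi>\beta(g_0)$ for every nondegenerate $\Pi\in\mathcal P$. This contradiction completes the proof. ∎

**Proof of Theorem 2.** We may assume that $c$ converges. Then either $c\to0$ or $H=\delta_1$.

**Step 1.** Let $\nu_c=\pi\delta_{v_+}+(1-\pi)\delta_{v_-}$. Its atoms solve
$$\{v-(1-c)\}^2=v.\tag{A.19}$$
It has mean 1 and variance $1-c^2$, and
$$u(\gamma)=\frac{1+2(1-c)\gamma}{1+(3-2c)\gamma+(1-c)^2\gamma^2}.$$
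For $\nu_c$ and $H=\delta_1$, substitution gives $g=c/(1-c)^2$ and $\alpha_H=(1-c)^2$. For general $H$ and $c\to0$, expansion gives $\alpha_H=(1-c)^2+O(c^2)$.

Put $D=n(\bar v-1)$. By construction,
$$D=\sqrt{2n(1-c)/(1+c)}\;\xi+O_p(1).\tag{A.20}$$
The atoms and masses of the empirical law of $w$ are within $O_p(n^{-1/2})$ of those of $\nu_c$. The equation $\{1-Eu(gr)\}/c=1$ has derivative in $g/c$ bounded away from zero. Hence $g/c$ and $\alpha_H$ also differ by $O_p(n^{-1/2})$ from their values for $\nu_c$.

**Step 2.** Form $K,A_0,A_1,A_2$ from the unnormalized weights $v$. The supremum in (A.2) is then $(n+T_w)/\bar v$. Put
$$t_0=\frac1{1-c},\qquad e_i=v_i-(1-c),\qquad Q=\sum_{i\ne j}e_ie_jK_{ij}.$$
By (A.19), $\sum e_i^2K_{ii}=\sum v_iK_{ii}=p$, whatever the scales are. Completing the square at $t_0$ therefore gives
$$\frac{n+T_w}{\bar v}=t_0n+t_0^2(Q-D)+\frac{(A_1-t_0A_2)^2}{A_2}.\tag{A.21}$$

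By Lemma A.6, (A.3) and polarization, the off-diagonal terms in (A.5) are $O_p(\sqrt p)$. Passing from $w$ to $v$ leaves $A_1$ unchanged and multiplies $A_2$ by $\bar v$. Thus $A_2\asymp n$ in probability, and by Step 1,
$$A_1-t_0A_2=O_p(\sqrt n+nc^2).$$
The term $nc^2$ is absent when $H=\delta_1$. The last term of (A.21) is therefore $O_p(1+nc^4)$ in case (i) and $O_p(1)$ in case (ii). In both cases it is $o_p(\sqrt p)$. Multiplying by $\bar v=1+D/n$ gives
$$T_w=\frac{np}{n-p}+\frac{Q-cD}{(1-c)^2}+o_p(\sqrt p).\tag{A.22}$$

**Step 3.** Let a tilde denote a second, independent draw of the weights, with the same data. We find the joint limit of $(Q,\tilde Q)$ given both draws. By Lemma A.6 we may insert the same independent uniform signs in both forms. Their coefficient matrices have bounded norm, so by Lemma A.2 only the variances and the covariance over the signs are needed.

Since $e_i^2=v_i$ and $(\sqrt{v_iv_j}K_{ij})$ is a projection, the variance of $Q$ is
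$$2\sum_iv_iK_{ii}(1-v_iK_{ii}).$$
By (A.3), this is $2p+o_p(p)$ if $c\to0$. Otherwise $H=\delta_1$, and it is $2n\int h(1-h)\,d\nu_c+o_p(n)$, with $h=1/(1+gv)$. On two atoms, $h$ is an affine function of $v$. Its mean is $1-c$, and its covariance with $v$ is $\alpha(g)-u(g)=-c(1-c)$. Its variance is therefore $c^2(1-c)/(1+c)$. In both cases, the variance of $Q$ is
$$2p(1-c)/(1+c)+o_p(p).\tag{A.23}$$

For the covariance, put $F=G(\sum_je_j\tilde e_j\mathbf x_j\mathbf x_j')\tilde G$, and let $F_i$ be formed without row $i$. Half the covariance is
$$\sum_{i\ne j}e_i\tilde e_ie_j\tilde e_jK_{ij}\tilde K_{ij}=\sum_ie_i\tilde e_i(1-v_iK_{ii})(1-\tilde v_i\tilde K_{ii})\,\mathbf x_i'F_i\mathbf x_i .$$
Both $F$ and $F_i$ have norm at most $C(\|G_i\|\|\tilde G_i\|)^{1/2}$, and $F-F_i$ has rank at most 3. Hence
$$\|\operatorname{tr}F\|_2\le Cc,\qquad\|\mathbf x_i'F_i\mathbf x_i-r_i\operatorname{tr}F\|_2\le C\sqrt p/n .$$
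Now use (A.3) and the law of large numbers for the scales and the two independent random subsets. The sum equals
$$n\operatorname{tr}F\;E\big[r\{\alpha(gr)-(1-c)u(gr)\}^2\big]+o_p(p),$$
where $\alpha,u,g$ are those of $\nu_c$. The expectation tends to zero if $c\to0$, and it is zero if $H=\delta_1$. So the covariance is $o_p(p)$.

**Step 4.** The limit in Step 3 holds conditionally on the weights. Together with (A.20), this shows that $Q,\tilde Q,cD,c\tilde D$, divided by $\sqrt p$, are asymptotically independent and normal. By (A.20) and (A.23), the asymptotic variance of $Q-cD$ is
$$2p\frac{1-c}{1+c}+2pc\frac{1-c}{1+c}=2p(1-c).$$
By (A.22), the two replicates, standardized as in (A.16), converge jointly to independent $N(0,1)$ variables.

We finish with the argument of Hoeffding (1952). At any fixed point, the first two moments of the conditional distribution function converge to the normal distribution function and its square. The conditional distribution function therefore converges in probability. Monotonicity makes the convergence uniform, and comparison with (A.16) gives (2.4). ∎

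**Proof of Theorem 3.** Theorem 1 gives $c\to0$, so (A.17) and (A.18) apply. It suffices to identify the weak limit points of $\nu$ along an arbitrary sequence of weights in $\mathcal E_M$.

Since $p/n^{4/5}\to\infty$, (A.18) gives $\Delta=o(c^3)$ and $(\Phi_0-1)/c\to1/a$. The right side of (A.9) therefore tends to zero. Pass to a subsequence on which $k_1\to k$ and $\nu\to\nu_*$ weakly. Then $\nu_*$ has mean 1 and is supported on the roots of $w^2-kw+1$.

Let $h=1/(1+g_0w)$. By (A.9) and the second-moment bound, $\int w^4h^4d\nu\le C$. Hölder's inequality then gives
$$\int_{w>t}w^2h\,d\nu\le L^{1/2}C^{1/4}\nu(t,\infty)^{1/4}\le Ct^{-1/4}.$$
Hence $\mathcal I_1(g_0)/2=\int w^2h\,d\nu\int h\,d\nu-(\int wh\,d\nu)^2$ converges to the variance of $\nu_*$. By (A.7), this variance is $1/a$. Integrating $w^2-kw+1=0$ against $\nu_*$ gives $k=2+1/a$, and the mean determines the two masses. ∎

**Proof of Corollary 1.** Suppose such a scheme is consistent, and apply Theorem 3 along a subsequence on which $a_n$ converges. The limit law has an atom in $(0,1)$, because its two atoms are distinct, positive, and have product 1. A weak limit of laws on the integers has no such atom. ∎

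## References

Chen, B., Pan, G., Yang, Q. and Zhou, W. (2015). Large dimensional empirical likelihood. *Statist. Sinica* **25**, 1659-1677.

Chen, S. X., Peng, L. and Qin, Y. L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711-722.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**, 261-277.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7**, 1-26.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. *Ann. Statist.* **38**, 3487-3566.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**(5), 1-66.

Emerson, S. and Owen, A. (2009). Calibration of the empirical likelihood method for a vector mean. *Electron. J. Statist.* **3**, 1161-1192.

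Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079-1111.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23**, 169-192.

Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* **21**, 255-285.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237-249.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90-120.

Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Ann. Appl. Probab.* **21**, 1860-1910.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

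Tikhomirov, K. E. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel J. Math.* **212**, 289-314.
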